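\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hs}[1]{\lVert #1\rVert_{S_2}}
\newcommand{\gn}[1]{\lVert #1\rVert_{\gamma}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\emu}{\widehat{\mu}}
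\newcommand{\Uh}{\widehat{U}_\gamma}
\newcommand{\Ub}{\overline{U}}
\allowdisplaybreaks

\title{The Kernel Sum Rule for Mixing Processes:\\
Minimax Rates and the Limits of Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel sum rule propagates the embedding of a prior through a transition law,
which we estimate from one stationary trajectory of length $n$. We assume that the
kernel is bounded, that the density of the prior with respect to the stationary law
lies in a ball of the reproducing kernel Hilbert space, and that the prior is given
only through its embedding. For every nonincreasing bound on the $\alpha$-mixing
coefficients beyond the time lag, we determine the minimax rate, in the worst case
over kernels, up to constants. For $\alpha(t)\lesssim t^{-r}$ and an exact embedding
it is $n^{-r/(2r+2)}$, although for $r>1$ the autocovariance operators that define
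the rule are estimable at rate $n^{-1/2}$. The exponent is the same for the Gaussian
kernel on the line if the embedding is known to a high polynomial precision. We
then show that the usual Tikhonov estimator cannot beat $n^{-1/3}$ in the worst
case, even for finitely dependent data and an oracle choice of the regularization
parameter. Under $\beta$-mixing of order $r>1$, its worst-case exponent is exactly
$\min\{r/(2r+2),1/3\}$, which is the optimal exponent if and only if $r\le2$.
\end{abstract}

\section{Introduction}

The \emph{kernel sum rule} \citep{Song09,Fukumizu13} is the prediction step of
kernel methods for filtering and nonparametric Bayesian inference. Let
$(X_t)_{t\in\Z}$ be a stationary process with kernel autocovariance operators
$C(\eta)$ on a reproducing kernel Hilbert space (RKHS) $\HH$. The rule maps the
embedding $\mu_z$ of a prior $z$ to the embedding
$U_\eta\mu_z=C(\eta)C(0)^\dagger\mu_z$ of the law reached $\eta$ steps later. In
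practice, $U_\eta$ is replaced by the \emph{Tikhonov estimator}
\begin{equation}\label{eq:tik}
 \Uh:=C_n(\eta)\,(C_n(0)+\gamma)^{-1},
\end{equation}
where $C_n(0)$ and $C_n(\eta)$ are time averages and $\gamma>0$.

\citet{MKSK22} proved that these averages converge at rate $n^{-1/2}$, up to an
iterated logarithm, when the kernel is bounded and the $\alpha$-mixing coefficients
are summable. They deduced in their Section~7.4 that the sum rule is consistent if
$\gamma\to0$ and $n\gamma^4/\log\log n\to\infty$. Their bound gives no rate for the
total error. Since summable mixing does not slow down the estimation of the
operators, one might expect that it does not slow down the sum rule either. We show
that it does, and we find by how much.

For independent pairs, upper bounds under range conditions were given by
\citet{Song09}, \citet{Fukumizu13} and \citet{Muandet21}. Bounds of the form
$\sqrt\gamma+(n\gamma)^{-1/2}$, which lead to the rate $n^{-1/4}$, go back to the
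first of these papers. \citet{Li22} found optimal rates for the conditional mean
embedding itself from independent data, and \citet{Kachaiev26} study prediction from
one Markov trajectory. \citet{Zaytsev26} analyze kernel mean matching under geometric
$\beta$-mixing when the regression function belongs to the RKHS. We impose no
smoothness on the transition law. We know of no earlier lower bound for the sum rule
under mixing.

The closest lower bound is due to \citet{Bresler20}. They couple two Markov chains
to show that misspecified least squares loses a factor of the mixing time, and they
prove that stochastic gradient descent on a thinned trajectory is optimal up to
logarithms. We use both ideas. In our setting the loss is a power of $n$, and it
occurs in classes over which all bounded averages converge uniformly at rate
$n^{-1/2}$. The error of the sum rule is controlled by the gradient of a least
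squares risk. For independent data, \citet{Foster19} studied the sample size needed
to make such gradients small. Assuming a bounded minimizer, they note an $n^{-1/3}$
upper bound for regularized risk minimization and improve on it by recursive
regularization.

Our results concern bounded kernels and priors whose density with respect to the
stationary law lies in a ball of $\HH$. The prior is available only through its
embedding.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha(t)\le a_t$ for $t>\eta$, with $(a_t)$ nonincreasing, and the
 embedding is exact, then the minimax rate in the worst case over kernels is
 \begin{equation}\label{eq:tau}
  \sqrt{\tau_n/n},\qquad \tau_n:=\min\{q\ge1: a_q\le q/n\},
 \end{equation}
 where $a_t:=1$ for $t\le\eta$. In particular, no estimator achieves an exponent
 above $1/4$ under summability alone. The lower bound uses the linear kernel. For
 polynomial mixing rates it extends, up to a logarithm, to the Gaussian kernel on
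 $\R$ when the embedding has polynomial precision.
\item The Tikhonov estimator has a second obstruction. For every large $n$, there is
 an $\eta$-dependent process on which its error is at least of order $n^{-1/3}$ for
 all $\gamma$ at once. Under summable mixing, it is consistent uniformly over
 kernels and models exactly when $\gamma\to0$ and $n\gamma\to\infty$.
\item If $\beta(t)\lesssim t^{-r}$ with $r>1$, these two obstructions are the only
 ones. The worst-case rate in probability of the Tikhonov estimator is $n^{-1/3}$
 for $r>2$. For $r\le2$ it is $n^{-r/(2r+2)}$, up to a factor $\sqrt{\log n}$.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:minimax} proves (i),
and Section~\ref{sec:tik} treats (ii) and (iii). Section~\ref{sec:concl} lists what
remains open. Two longer proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Assumptions}

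Let $E$ be a Polish space and $k$ a measurable kernel on $E$ with $k(x,x)\le1$,
separable RKHS $\HH$ and feature map $\varphi$. We write $\norm{\cdot}$ for the norm
of $\HH$ and for the operator norm, $\hs{\cdot}$ for the Hilbert--Schmidt norm, and
$y\otimes x$ for the operator $f\mapsto\ip{x}{f}y$. The \emph{linear kernel} is the
inner product on the unit ball of $\ell^2$, so that $\varphi(x)=x$.

Fix a lag $\eta\ge1$ and let $n>\eta$. For a stationary $E$-valued process with
marginal law $P$, put $\varphi_t:=\varphi(X_t)$ and
\[
 C(j):=\Ex[\varphi_j\otimes\varphi_0],\qquad
 C_n(j):=\frac1n\sum_{t=1}^n\varphi_{t+j}\otimes\varphi_t,\qquad
 \Delta_j:=C_n(j)-C(j).
\]
These operators are uncentered. We abbreviate $C:=C(0)$.

The coefficient $\alpha(t)$ is the supremum of $|\Pr[A\cap B]-\Pr[A]\Pr[B]|$ over
$A\in\sigma(X_s,s\le0)$ and $B\in\sigma(X_s,s\ge t)$. The coefficient $\beta(t)$ is
the total variation distance between the joint law of $(X_s)_{s\le0}$ and
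$(X_s)_{s\ge t}$ and the product of their laws. We have $\alpha(t)\le\beta(t)$, and
$\beta$ is subadditive over independent processes \citep{Bradley05}.

\begin{assump}[Mixing]\label{ass:mix}
We have $\alpha(t)\le a_t$ for all $t\ge1$, where $(a_t)$ is a given nonincreasing
sequence in $[0,1]$ with $a_t=1$ for $t\le\eta$.
\end{assump}

Thus dependence up to the lag that we want to learn is unrestricted. The number
$\tau_n$ in \eqref{eq:tau} satisfies $\eta<\tau_n\le n$.

\begin{assump}[Prior]\label{ass:prior}
The prior is a probability measure $z=uP$ with $u\in\HH$ and $\norm u\le R$. The
radius $R$ is fixed and exceeds a sufficiently large absolute constant.
\end{assump}

Then $\mu_z:=\int\varphi\dd z=Cu$. Since $\ker C\subseteq\ker C(\eta)$, the sum rule
holds:
\[
 \int\Ex[\varphi_\eta\mid X_0=x]\dd z(x)=\Ex[u(X_0)\varphi_\eta]=C(\eta)u
 =C(\eta)C^\dagger\mu_z=U_\eta\mu_z .
\]
Assumption~\ref{ass:prior} is therefore a quantitative version of the hypothesis of
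\citet[Section~7.4]{MKSK22}.

\begin{definition}[Models and estimators]
A \emph{model} is a stationary process and a prior that satisfy
Assumptions~\ref{ass:mix} and~\ref{ass:prior}. It is a \emph{$\beta$-model} if
moreover $\beta(t)\le a_t$ for all $t$. An \emph{estimator} is a measurable
$\HH$-valued function $\Theta$ of $X_1,\dots,X_{n+\eta}$ and of a vector $\emu$ with
$\norm{\emu-\mu_z}\le\epsilon$. Its \emph{error} is $\norm{\Theta-U_\eta\mu_z}$. It
may depend on $k$, $(a_t)$, $R$ and the precision $\epsilon\in[0,1]$.
\end{definition}

The letters $c$ and $K$ denote positive constants that depend at most on $\eta$ and
$R$ and may change from line to line.

\subsection{Covariance Inequalities}

Let $\xi$ and $\xi'$ be bounded random variables in a separable Hilbert space,
measurable with respect to $\sigma(X_s,s\le0)$ and $\sigma(X_s,s\ge t)$,
respectively. \citet{DP82} proved that
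\begin{equation}\label{eq:cov}
 |\Ex\ip{\xi}{\xi'}-\ip{\Ex\xi}{\Ex\xi'}|
 \le15\,\alpha(t)\norm{\xi}_{L^\infty}\norm{\xi'}_{L^\infty}.
\end{equation}

\begin{lemma}[Consequences of mixing]\label{lem:cov}
Let Assumption~\ref{ass:mix} hold.
\begin{enumerate}[label=(\roman*)]
\item For $\xi'$ as above,
 $\Ex\norm{\Ex[\xi'\mid X_s,s\le0]-\Ex\xi'}\le15a_t\norm{\xi'}_{L^\infty}$.
\item Let $\xi_t=h(X_t,X_{t+\eta})$ be Hilbert-valued with $\Ex\norm{\xi_0}^2\le1$
 and $\norm{\xi_0}\le M$, where $M\ge1$. Then
 $\Ex\norm{\frac1n\sum_{t=1}^n\xi_t-\Ex\xi_0}^2\le\frac Kn\sum_{t\ge1}\min\{1,M^2a_t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:cov} with $\xi$ the unit vector in the direction of the
difference. For (ii), the covariance at lag $t$ is at most $1$, and at most
$15M^2a_{t-\eta}$ if $t>\eta$.
\end{proof}

With $S:=\sum_{t\ge1}a_t$, part (ii) gives
\begin{equation}\label{eq:rootn}
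 \Ex\hs{\Delta_0}^2+\Ex\hs{\Delta_\eta}^2\le KS/n .
\end{equation}

\section{The Minimax Rate}\label{sec:minimax}

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $n>\eta$ and $\epsilon\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For the linear kernel and every estimator, there are a $\beta$-model and a
 vector $\emu$ with $\norm{\emu-\mu_z}\le\epsilon$ such that
 \[
  \Pr\big[\norm{\Theta-U_\eta\mu_z}\ge c\sqrt{\tau_n/n+\epsilon}\,\big]\ge3/8 .
 \]
\item For every kernel there is an operator $\Ub$, computed from the trajectory,
 $\tau_n$ and $\epsilon$, such that in every model and for every such $\emu$,
 \[
  \Ex\norm{\Ub\emu-U_\eta\mu_z}\le K\sqrt{\tau_n/n+\epsilon}.
 \]
\end{enumerate}
\end{theorem}

The term $\sqrt\epsilon$ is the familiar effect of a perturbed right-hand side in an
inverse problem \citep{EHN96}. The term of interest is $\sqrt{\tau_n/n}$, which is
present even when $\mu_z$ is known exactly.

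\begin{example}[Mixing rates]
Let $\epsilon=0$. If $a_t\asymp t^{-r}$ with $r>0$, then $\tau_n\asymp n^{1/(r+1)}$
and the rate is $n^{-r/(2r+2)}$. The summable sequence $a_t\asymp1/(t\log^2t)$ gives
$n^{-1/4}(\log n)^{-1/2}$. Geometric decay gives $\sqrt{\log n/n}$. The rate is
$n^{-1/2}$ if and only if $a_t=0$ for some $t$.
\end{example}

\subsection{The Lower Bound}

We use excursions of length $\tau_n$ that are too rare to appear in the sample. They
carry stationary mass of order $\tau_n/n$, which is enough to double an eigenvalue of
$C$ of the same order.

Let $\tau=\tau_n$ and $0<b\le1/(16n)$. Take three independent i.i.d.\ sequences:
Bernoulli variables $B_t$ with mean $b$, uniform signs $s_t$, and arbitrary
variables $V_t$. Put
\[
 H_t:=\max\{B_j:t-\tau<j\le t\},\qquad p:=\Pr[H_0=1]\in[\tau b/2,\tau b].
\]
Note that $p\le1/16$.

\begin{lemma}[Hidden excursions]\label{lem:hidden}
With probability at least $3/4$, we have $H_1=\dots=H_{n+\eta}=0$. Every process of
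the form $X_t=h(H_t,s_t,s_{t-\eta},V_t)$ is stationary and satisfies
$\beta(t)\le4nb\,a_t$ for $t>\eta$.
\end{lemma}

\begin{proof}
The first event involves at most $3n$ of the $B_j$, and $3nb\le1/4$. Let $t>\eta$,
and recompute $(X_j)_{j\ge t}$ after replacing $(B_j)_{j\le0}$ by an independent
copy. The result has the same law and is independent of $(X_j)_{j\le0}$. It equals
the original sequence if $t\ge\tau$, so that $\beta(t)=0$. If $t<\tau$, it differs
with probability at most $2\tau b$, while
$a_t\ge a_{\tau-1}>(\tau-1)/n\ge\tau/(2n)$.
\end{proof}

We also use the following \emph{two-point argument}. Suppose that two models on one
probability space admit the same $\emu$ and have the same observations with
probability at least $3/4$. If their targets $U_\eta\mu_z$ are at distance at least
$D$, then the two probabilities of an error of at least $D/2$ sum to at least $3/4$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
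Take $b=1/(16n)$ and define $\delta\in(0,1)$ by $(1-p)\delta^2=p+\epsilon/2$. For
$\sigma\in\{0,1\}$, let
\[
 \zeta_t:=\delta(1-H_t)+\sigma H_t,\qquad
 X_t:=\tfrac12\,(1,\ \zeta_ts_t,\ s_{t-\eta}),\qquad
 u:=2\,\big(1,\ \tfrac1{1+\sigma},\ 0\big).
\]
Then $u(X_0)=1+\zeta_0s_0/(1+\sigma)$ is nonnegative and has mean one. By
Lemma~\ref{lem:hidden}, we obtain two $\beta$-models whose observations agree with
probability at least $3/4$. Since $\Ex\zeta_0^2=(1+\sigma)p+\epsilon/2$,
\[
 \mu_z=\Ex[u(X_0)X_0]=\tfrac12\Big(1,\ p+\frac{\epsilon}{2(1+\sigma)},\ 0\Big).
\]
The two embeddings are within $\epsilon$ of each other, so either one serves as a
common $\emu$. The third coordinate of the target $\Ex[u(X_0)X_\eta]$ is
$((1-p)\delta+\sigma p)/(2+2\sigma)$. As $p\le\delta\sqrt p\le\delta/4$, its two
values differ by $((1-p)\delta-p)/4\ge\delta/8$. Finally,
$\delta^2\ge\tau_n/(32n)+\epsilon/2$.
\end{proof}

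This example depends on $n$. The rate cannot be improved for a fixed process either.

\begin{corollary}[A single process]\label{cor:single}
Let $\epsilon=0$ and $0<d_n=o(\sqrt{\tau_n/n})$. For the linear kernel and every
sequence of estimators, there is one $\beta$-model in which the error is not
$O_\Pr(d_n)$. In particular, it is not almost surely $O(d_n)$.
\end{corollary}

\begin{proof}
Choose $\eta<n_1<n_2<\cdots$ with $d_{n_i}\le16^{-i}\sqrt{\tau_{n_i}/n_i}$. For
$\sigma\in\{0,1\}^{\mathbb N}$, build independent copies $(\zeta^i,s^i)$ of the above
construction with $n=n_i$, $b=2^{-i}/(16n_i)$ and parameter $\sigma_i$. Put
\[
 X_t:=\tfrac12\Big(1,\ \big(2^{-i}\zeta^i_ts^i_t,\ 2^{-i}s^i_{t-\eta}\big)_{i\ge1}\Big),
 \qquad
 u:=2\Big(1,\ \big(\tfrac{2^{-i}}{1+\sigma_i},\ 0\big)_{i\ge1}\Big).
\]
This is a $\beta$-model by Lemma~\ref{lem:hidden} and subadditivity, and $\mu_z$ does
not depend on $\sigma$. Changing $\sigma_i$ leaves $X_1,\dots,X_{n_i+\eta}$ unchanged
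with probability at least $3/4$. It moves the target by at least
$D_i:=8^{-i-1}\delta_i$, and $D_i/d_{n_i}\ge c\,2^{i/2}$.

Let $\pi_i(\sigma)$ be the probability of an error of at least $D_i/2$ at sample
size $n_i$. By the two-point argument, the mean of $\pi_i$ over a uniform $\sigma$ is
at least $3/8$. The reverse Fatou lemma gives a $\sigma$ with
$\limsup_i\pi_i(\sigma)\ge3/8$.
\end{proof}

\subsection{An Optimal Estimator}

The estimator is averaged least mean squares with unit step size
\citep[compare][]{BM13}, run on a thinned trajectory. Inequality \eqref{eq:lms} below
is the standard potential argument for this recursion \citep{CLW96}.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii)]
Let $\tau=\tau_n$, $q=\tau+\eta$ and
$m=\min\{\lceil n/q\rceil,\lfloor1/\epsilon\rfloor\}$, with $1/0=\infty$. Then
$ma_\tau\le m\tau/n\le2$ and $1/m\le2\tau/n+2\epsilon$. Put $t_i=1+(i-1)q$,
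$x_i=\varphi_{t_i}$ and $y_i=\varphi_{t_i+\eta}$, and define
\[
 F_1:=0,\qquad \rho_i:=y_i-F_ix_i,\qquad F_{i+1}:=F_i+\rho_i\otimes x_i,\qquad
 \Ub:=\frac1m\sum_{i=1}^mF_i .
\]
Since $\norm{x_i}\le1$,
\begin{equation}\label{eq:lms}
 \hs{F_{i+1}}^2-\hs{F_i}^2\le2\ip{F_ix_i}{\rho_i}+\norm{\rho_i}^2
 =\norm{y_i}^2-\norm{F_ix_i}^2 .
\end{equation}
Hence $\hs{F_i}^2\le m$ for $i\le m+1$, $\sum_{i\le m}\norm{F_ix_i}^2\le m$, and
$\sum_{i\le m}\norm{\rho_i}^2\le4m$.

Let $\G_i=\sigma(X_s,s\le t_i+\eta)$. The operator $F_i$ is $\G_{i-1}$-measurable,
and $\tau$ time steps separate $\G_{i-1}$ from $(x_i,y_i)$. By Lemma~\ref{lem:cov}(i),
\[
 D_i:=\Ex[x_i\otimes x_i\mid\G_{i-1}]-C,\qquad
 D_i':=\Ex[y_i\otimes x_i\mid\G_{i-1}]-C(\eta)
\]
have expected Hilbert--Schmidt norm at most $15a_\tau\le30/m$. Summing the recursion
gives
\[
 F_{m+1}=m\,\big(C(\eta)-\Ub C\big)+\sum_{i=1}^m(D_i'-F_iD_i)+M,
\]
where $M=\sum_{i\le m}(\rho_i\otimes x_i-\Ex[\rho_i\otimes x_i\mid\G_{i-1}])$ is a sum
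of martingale differences with $\Ex\hs M^2\le4m$. Therefore
\[
 \Ex\hs{\Ub C-C(\eta)}\le\frac{3\sqrt m+30(1+\sqrt m)}{m}\le\frac{63}{\sqrt m}.
\]
The claim follows from
$\norm{\Ub\emu-C(\eta)u}\le R\hs{\Ub C-C(\eta)}+\sqrt m\,\epsilon$ and
$m\epsilon\le1$.
\end{proof}

\begin{remark}[Sampled priors]
Let $\emu$ be the empirical embedding of $N$ independent draws from $z$, independent
of the trajectory, and compute $\Ub$ with $\epsilon=0$. In the above notation,
\[
 \Ex\hs{\Ub C^{1/2}}^2\le\frac1m\sum_{i=1}^m
 \Ex\big[\norm{F_ix_i}^2+m\hs{D_i}\big]\le31 .
\]
As $u\le R$, it follows that $\Ex\norm{\Ub(\emu-\mu_z)}^2\le31R/N$. Conversely, by
Jensen's inequality, sampling the prior cannot reduce the expected error of any
operator computed from the trajectory. For $N\ge n$, the optimal rate among such
operator estimators is therefore again $\sqrt{\tau_n/n}$.
\end{remark}

\subsection{The Gaussian Kernel}

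The linear kernel is not characteristic, and the two priors in the proof of
Theorem~\ref{thm:minimax}(i) differ although their embeddings agree for
$\epsilon=0$. Passing to the Gaussian kernel does not remove the obstruction, unless
the embedding is known to an extreme precision.

\begin{theorem}[Gaussian kernel]\label{thm:gauss}
Let $k(x,y)=e^{-(x-y)^2/2}$ on $\R$, let $\epsilon\in(0,1]$, and put
$\ell:=\log(e/\epsilon)$. Suppose that $\sqrt\ell\,\tau_n/n\le c$. Then for every
estimator there are a $\beta$-model and a vector $\emu$ with
$\norm{\emu-\mu_z}\le\epsilon$ such that
\[
 \Pr\big[\norm{\Theta-U_\eta\mu_z}\ge c\,\ell^{-1/4}\sqrt{\tau_n/n}\,\big]\ge3/8 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. For $a_t\asymp t^{-r}$ and
$\exp(-n^{o(1)})\le\epsilon\le1/n$, the minimax rate for this kernel is thus
$n^{-r/(2r+2)+o(1)}$.

\section{The Tikhonov Estimator}\label{sec:tik}

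From now on we assume that $S<\infty$ and $\emu=\mu_z$. The operator $\Uh$ minimizes
$\frac1n\sum_t\norm{\varphi_{t+\eta}-A\varphi_t}^2+\gamma\hs A^2$. Comparison with
$A=0$ gives
\begin{equation}\label{eq:norm}
 \hs{\Uh}\le\gamma^{-1/2}.
\end{equation}
An inexact embedding would therefore add at most $\epsilon/\sqrt\gamma$ to the error.

\subsection{Saturation}

Each observation influences the weight that \eqref{eq:tik} assigns to it. In
semiparametric statistics, this is known as \emph{own observation bias}
\citep{NR18}. In the next example, this bias and the regularization bias lie in
orthogonal directions, so no choice of $\gamma$ makes them cancel.

\begin{theorem}[Saturation]\label{thm:sat}
Let $k$ be the linear kernel, $n\ge K$ and $\delta\in(0,1]$. There is a model with
$\beta(t)=0$ for $t>\eta$ such that, with probability at least $9/10$,
\begin{equation}\label{eq:sat}
 \norm{\Uh\mu_z-U_\eta\mu_z}\ge
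 c\Big(\frac{\gamma\delta}{\gamma+\delta^2}+\frac1{(1+\gamma)(1+n\gamma)}\Big)
 -\frac K{\sqrt n}\qquad\text{for all }\gamma>0 .
\end{equation}
For $\delta=n^{-1/3}$, the right-hand side is at least $c\,n^{-1/3}$ for all
$\gamma>0$.
\end{theorem}

\begin{proof}
Let $(e_j)$ be the standard basis of $\ell^2$. Take independent uniform signs
$s_t,s_t'$ and independent vectors $N_t$ that are uniform on
$\{\pm e_j:5\le j\le4+10n^2\}$. Put
\[
 v_t:=(1,s_t,s_{t-\eta},s'_{t-\eta}),\qquad
 \Lambda:=\operatorname{diag}(1,\delta,1,1),\qquad
 X_t:=\tfrac13\big(\Lambda v_t+\mathbf 1_{\{s_t'=1\}}N_t\big).
\]
With $u=3(e_1+e_2)$ we have $u(X_t)=1+\delta s_t$, so that
\[
 \mu_z=\tfrac13\Lambda(1,\delta,0,0),\qquad U_\eta\mu_z=\tfrac13(1,0,\delta,0).
\]
The estimate is $\frac1n\sum_tg(X_t)X_{t+\eta}$, where $g$ solves
\begin{equation}\label{eq:normal}
 \frac1n\sum_{t=1}^ng(X_t)X_t+\gamma g=\mu_z .
\end{equation}

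With probability at least $19/20$, the vectors $N_1,\dots,N_n$ are orthogonal. Assume
this, and let $h:=\frac13\Lambda(g_1,\dots,g_4)$. If $s_t'=1$, the inner product of
\eqref{eq:normal} with $N_t$ gives $\ip g{N_t}=-g(X_t)/(3n\gamma)$. For all $t\le n$,
it follows that
\[
 g(X_t)=\omega_t\ip h{v_t},\qquad \omega_t:=\bar\omega-d\,s_t',\qquad
 d:=\frac1{2(1+9n\gamma)},\qquad\bar\omega:=1-d\ge\frac12 .
\]
The first four coordinates of \eqref{eq:normal} now read
\[
 \Big(\frac1n\sum_t\omega_tv_tv_t^\top+9\gamma\Lambda^{-2}\Big)h=(1,\delta,0,0).
\]

The sequences $v_tv_t^\top$, $s_t'v_tv_t^\top$, $s_tv_t$, $s_ts_t'v_t$, $s_t'v_t$ and
$v_t$ are bounded and $\eta$-dependent, with means $I$, $0$, $e_2$, $0$, $0$ and
$e_1$. By Chebyshev's inequality, with probability at least $19/20$ all six averages
are within $K/\sqrt n$ of their means. On this event, up to errors $O(n^{-1/2})$ that
are uniform in $\gamma$ and $\delta$,
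\[
 \frac1n\sum_t\omega_tv_tv_t^\top=\bar\omega I,\qquad
 \frac1n\sum_t\omega_ts_tv_t=\bar\omega e_2,\qquad
 \frac1n\sum_t\omega_ts_t'v_t=-d\,e_1,
\]
and consequently
$h=\big(1/(\bar\omega+9\gamma),\ \delta^3/(\bar\omega\delta^2+9\gamma),\ 0,\ 0\big)$.
The third and fourth coordinates of $X_{t+\eta}$ are $s_t/3$ and $s_t'/3$. The
corresponding coordinates of $\Uh\mu_z-U_\eta\mu_z$ are therefore
\[
 -\frac{3\gamma\delta}{\bar\omega\delta^2+9\gamma}+O(n^{-1/2})\qquad\text{and}\qquad
 -\frac{d}{3(\bar\omega+9\gamma)}+O(n^{-1/2}).
\]
This proves \eqref{eq:sat}. For $\delta=n^{-1/3}$, use its first term if
$\gamma\ge\delta^2$ and its second term otherwise.
\end{proof}

\subsection{Error Bounds under $\alpha$-Mixing}

\begin{proposition}[Error bound]\label{prop:alpha}
Let $\gamma\in(0,1]$ and $L_\gamma:=\sum_{t\ge1}\min\{1,a_t/\gamma\}$. For every
kernel and every model,
\[
 \Ex\norm{\Uh\mu_z-U_\eta\mu_z}\le K\sqrt\gamma+
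 K\min\bigg\{\sqrt{\frac S{n\gamma}},\
 \sqrt{\frac{L_\gamma}n}+\frac{\sqrt{SL_\gamma}}{n\gamma}\bigg\}.
\]
\end{proposition}

\begin{proof}
The error is at most $R\hs{\Uh C-C(\eta)}$. From
$\Uh(C+\Delta_0+\gamma)=C(\eta)+\Delta_\eta$ we get
\begin{equation}\label{eq:yw}
 \Uh C-C(\eta)=\Delta_\eta-\Uh\Delta_0-\gamma\Uh .
\end{equation}
With \eqref{eq:rootn} and \eqref{eq:norm}, this gives the first bound.

For the second, let $F:=C(\eta)(C+\gamma)^{-1}$ and
$\rho_t:=\varphi_{t+\eta}-F\varphi_t$. As $F$ minimizes the population version of the
penalized risk, $\Ex\norm{\rho_0}^2+\gamma\hs F^2\le1$. In particular,
$\norm{\rho_t}\le2\gamma^{-1/2}$. The operator $\Xi:=\Delta_\eta-F\Delta_0$ is the
centered average of $\rho_t\otimes\varphi_t$, so $\Ex\hs\Xi^2\le KL_\gamma/n$ by
Lemma~\ref{lem:cov}(ii). Since $\Uh-F=\Xi\,(C_n(0)+\gamma)^{-1}$, the right-hand side
of \eqref{eq:yw} equals
\[
 \Xi-\Xi\,(C_n(0)+\gamma)^{-1}\Delta_0-\gamma\Uh .
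\]
Now apply the Cauchy--Schwarz inequality, \eqref{eq:rootn} and \eqref{eq:norm}.
\end{proof}

\begin{remark}[Regularization schemes]\label{rem:schemes}
Consider the expected error in the worst case over kernels and models.
\begin{enumerate}[label=(\roman*)]
\item It tends to zero if and only if $\gamma\to0$ and $n\gamma\to\infty$. Necessity
 follows from \eqref{eq:sat} with $\delta=1$.
\item If $a_t=0$ for some $t$, it has exact order $\sqrt\gamma+1/(n\gamma)$ for large
 $n$ and $1/n\le\gamma\le1$. The lower bound is \eqref{eq:sat} with
 $\delta=\sqrt\gamma$.
\item With the best $\gamma$, it is $O(n^{-1/3}(\log n)^{1/6})$ for geometric $(a_t)$,
 and $O(n^{-r/(3r+1)})$ for $a_t\asymp t^{-r}$ with $r>1$.
\end{enumerate}
\end{remark}

\subsection{The Exact Exponent under $\beta$-Mixing}

The exponent $r/(3r+1)$ matches neither lower bound. The preceding proof treats $\Xi$
and $\Delta_0$ as if they could be perfectly aligned. Under $\beta$-mixing we avoid
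this loss by showing that the estimated density stays bounded outside a set of
negligible mass, although its RKHS norm may diverge.

\begin{theorem}[Refined error bound]\label{thm:beta}
For $q\in\{1,\dots,n\}$ and $\gamma\in(0,1]$, put
\[
 \kappa:=\frac q{n\gamma},\qquad
 \lambda:=\frac1{n\gamma^{3/2}}\Big(S+\sum_{t=1}^q\sqrt{a_t}\Big).
\]
If $\kappa\log n\le c$, then for every kernel and every $\beta$-model,
\[
 \Pr\big[\norm{\Uh\mu_z-U_\eta\mu_z}>5R\sqrt\gamma\,\big]
 \le K\Big(\frac{na_q}q+\kappa+\lambda\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:beta}.

\begin{corollary}[Phase transition]\label{cor:phase}
Let $a_t\asymp t^{-r}$ with $r>1$. For every $\theta\in(0,1)$ there is a deterministic
choice $\gamma=\gamma_n$ such that, uniformly over kernels and $\beta$-models, with
probability at least $1-\theta$,
\[
 \norm{\Uh\mu_z-U_\eta\mu_z}=
 \begin{cases}
  O\big(n^{-r/(2r+2)}\sqrt{\log n}\big),&r\le2,\\
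  O\big(n^{-1/3}\big),&r>2 .
 \end{cases}
\]
Conversely, for the linear kernel, every large $n$ and every data-driven choice of
$\gamma$, there is a $\beta$-model in which the error is at least of order
$n^{-\min\{r/(2r+2),1/3\}}$ with probability at least $3/8$.
\end{corollary}

\begin{proof}
Take a large constant $M$ and $q=\lceil Mn^{1/(r+1)}\rceil$, so that
$na_q/q=O(M^{-r-1})$. The sum $\sum_{t\le q}\sqrt{a_t}$ has order $q^{1-r/2}$,
$\log q$ or $1$ according as $r<2$, $r=2$ or $r>2$. If $r\le2$, let
$\gamma=Mq\log n/n$. Then $\kappa\log n=1/M$ and $\lambda=O((\log n)^{-1/2})$. If
$r>2$, let $\gamma=Mn^{-2/3}$. Then $\kappa\log n\to0$ and $\lambda=O(M^{-3/2})$.
Theorem~\ref{thm:beta} applies in both cases. The converse combines
Theorems~\ref{thm:minimax}(i) and~\ref{thm:sat}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The convergence of kernel autocovariance operators at the parametric rate does not
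carry over to the kernel sum rule. For densities in an RKHS ball, the consistency
result of \citet{MKSK22} can be sharpened to the rate $\sqrt{\tau_n/n}$ and, in the
worst case over kernels, no further. When the mixing order exceeds two, reaching this
rate requires an estimator other than \eqref{eq:tik}.

Three questions remain open. Under polynomial $\alpha$-mixing alone, we have only
located the exponent of the Tikhonov estimator between $r/(3r+1)$ and
$\min\{r/(2r+2),1/3\}$. We do not know whether the logarithm in
Corollary~\ref{cor:phase} is needed. Finally, our lower bounds do not cover
procedures that use the measure $z$ itself in place of its embedding.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We shift prior mass between nearby points and cancel the effect on the embedding by
hidden excursions. Use Lemma~\ref{lem:hidden} with $b=1/(16n)$, so that
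$p\asymp\tau_n/n$. Fix an even real Schwartz function $\psi$ whose Fourier transform
$\widehat\psi$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. For a large
absolute constant $K_0$, put
\[
 \Omega:=K_0\sqrt\ell,\qquad\psi_\Omega(x):=\Omega\psi(\Omega x),\qquad
 \delta^2:=\frac p{\Omega\max\{1,\norm{\psi'}_{L^1}\}} .
\]
Let $u_0(x):=e^{-x^2/2}$ and $w(x):=\frac12\sin x$. Since
$k(x,y)=u_0(x)u_0(y)e^{xy}$, the space $\HH$ consists of the functions
$u_0(x)\sum_jc_jx^j$ with squared norm $\sum_jj!\,c_j^2<\infty$. In particular,
$\norm{u_0(1\pm w)}\le2$, and $u_0$ and $f(x):=xu_0(x)$ have norm one.

\emph{The models.} Let $W_t:=\pi s_{t-\eta}+\delta s_t$, with law $Q$. Then
$w(W_0)=-\frac12s_0\sin\delta$. The signed measure $\chi:=2(1-p)wQ$ is odd. It puts
mass $\mp\frac14(1-p)\sin\delta$ at $x\pm\delta$ for $x\in\{-\pi,\pi\}$. Hence
$\nu:=\chi*\psi_\Omega$ is odd, and its total variation norm is at most
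$\delta^2\Omega\norm{\psi'}_{L^1}\le p$. Its positive and negative parts $\nu^+$ and
$\nu^-$ are mirror images of each other, with mass at most $p/2$ each.

As $1\pm w\ge1/2$, we can define two probability measures $Q_\pm$, again mirror
images, by
\[
 p\,Q_\pm:=\frac{\nu^\mp}{1\pm w}+\nu_0,
\]
where $\nu_0$ is a nonnegative multiple of the Dirac measure at $0$. In the model
with sign $\pm$, let $V_t\sim Q_\pm$. Put $X_t=W_t$ if $H_t=0$ and $X_t=V_t$
otherwise. The marginal law is $P_\pm=(1-p)Q+pQ_\pm$. By symmetry,
$Z:=\int u_0(1\pm w)\dd P_\pm$ does not depend on the sign, and it lies between two
positive absolute constants. With $u_\pm:=u_0(1\pm w)/Z$ and $z_\pm:=u_\pm P_\pm$, we
obtain two $\beta$-models.

\emph{The embeddings.} Since $w(0)=0$, we have $z_+-z_-=Z^{-1}u_0\,(\chi-\nu)$. The
kernel $k(x,y)-u_0(x)u_0(y)$ is positive semidefinite, and so is its product with
$k$. Moreover, $k(x,y)^2=\Ex e^{i\omega(x-y)}$ for $\omega\sim\mathcal N(0,2)$, and
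$|\widehat\chi|\le1$. Thus
\begin{align*}
 Z^2\norm{\mu_{z_+}-\mu_{z_-}}^2
 &\le\iint k(x,y)^2\dd(\chi-\nu)(x)\dd(\chi-\nu)(y)\\
 &=\Ex\big[|\widehat\chi(\omega)|^2\,(1-\widehat\psi(\omega/\Omega))^2\big]
 \le\Pr[|\omega|>\Omega]\le2e^{-\Omega^2/4}.
\end{align*}
For large $K_0$, the embeddings are within $\epsilon$ of each other.

\emph{The targets.} We compare the two values of
$\ip f{U_\eta\mu_z}=\Ex[f(X_\eta)u_\pm(X_0)]$. The event $\{H_0=H_\eta=0\}$ is
independent of $(W_t)$ and has probability at least $1-2p$. Conditionally on it, the
difference is
\[
 2Z^{-1}\Ex[f(W_\eta)u_0(W_0)w(W_0)]
 =-Z^{-1}\sin\delta\;\Ex[s_0f(\pi s_0+\delta s_\eta)\,u_0(W_0)]\le-c\delta .
\]
The complementary event contributes at most $Kp$ in absolute value. By hypothesis,
$p/\delta\le K\sqrt{p\Omega}$ is small. The targets are therefore at distance at
least $c\delta\ge c\,\ell^{-1/4}\sqrt{\tau_n/n}$, and the two-point argument
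applies. \qed

\subsection{Proof of Theorem~\ref{thm:beta}}\label{app:beta}

We pass from $C$ to $C_n(0)$ one block at a time, as in Lindeberg's method
\citep[see][]{Chatterjee06}. Along this path we propagate a pointwise bound on a
resolvent applied to $u$, in the spirit of isotropic local laws \citep{KY13}. We use
three published facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The joint law of $N$ blocks of the process, separated by at least $q$
 time steps, is within total variation distance $N\beta(q)$ of the product of their
 laws \citep{Yu94}.
\item\label{F2} Let $T_1,\dots,T_N$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt
 operators with $\norm{T_1}\le b$, $\norm{\Ex T_1^2}\le b$ and
 $\operatorname{Tr}\Ex T_1^2\le b^2$, where $b\ge1$. Then
 $\Pr[\norm{\frac1N\sum_iT_i}>\frac12]\le Kb\,e^{-N/(Kb)}$. This is a special case
 of the Bernstein inequality of \citet{Minsker17}.
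\item\label{F3} A real martingale that starts at zero, has increments bounded by $b$
 and has total conditional variance at most $v$ leaves $[-x,x]$ with probability at
 most $2\exp(-x^2/(2v+2bx))$ \citep{Freedman75}.
\end{enumerate}

\emph{Notation.} The proof uses only $\mu_z=Cu$, so by linearity we may assume
$\norm u\le1$. By hypothesis, $\kappa$ is smaller than any required constant. Note
that $1/n\le q/n=\kappa\gamma\le\kappa$.

Split $\{1,\dots,n\}$ into consecutive blocks $J_1,\dots,J_m$ of length $q$, the last
possibly shorter. Then $m\le2n/q$. Put $J_0:=\emptyset$, $J_j':=J_{j-1}\cup J_j$,
$\G_j:=\sigma(X_t,t\le jq)$ and
\[
 S_j:=\frac1n\sum_{t\in J_j}(\varphi_t\otimes\varphi_t-C),\qquad
 A_{-1}=A_0:=C+\gamma,\qquad A_j:=A_{j-1}+S_j .
\]
Then $A_j\succeq\gamma$ and $A_m=C_n(0)+\gamma$. We use the norm
$\gn f:=\norm{A_0^{1/2}f}$, which satisfies $\norm f_{L^2(P)}\le\gn f$ and
$\sup|f|\le\gamma^{-1/2}\gn f$. For a test function $h$ with $\gn h\le1$, let
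\[
 g_j:=A_j^{-1}A_0u,\qquad f_j:=A_j^{-1}A_0h .
\]
Whenever $A_j\succeq A_0/16$, we have $\gn{f_j}\le16$ and $\gn{g_j}\le16\sqrt2$. We
call an event \emph{likely} if its complement has probability at most
$K(na_q/q+\kappa+\lambda)$. None of the likely events below depends on $h$.

\emph{Step 1: a lower bound on $A_j$.} We claim that it is likely that
\begin{equation}\label{E1}
 A_j\succeq A_0/16\qquad\text{for all }j .
\end{equation}
If $jq\le n/2$, then $A_j\succeq A_0/2$ always holds. Otherwise, let
$N:=\lfloor n/(4q)\rfloor\ge n/(8q)$, and let $\bar Q$ be the average of
$Q_i:=\frac1q\sum_{t\in J_{2i-1}}\varphi_t\otimes\varphi_t$ over $i\le N$. Then
$A_j\succeq(\bar Q+\gamma)/8$. The operators $T_i:=A_0^{-1/2}(Q_i-C)A_0^{-1/2}$
satisfy $\norm{T_i}\le1/\gamma$ and $\Ex T_i^2\preceq\gamma^{-1}CA_0^{-1}$. Apply
\ref{F1} and \ref{F2} with $b=1/\gamma\le n$ and $N\gamma\ge1/(8\kappa)$. Outside an
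event of probability $Na_q+K/n$, we obtain $\bar Q+\gamma\succeq A_0/2$, which proves
the claim.

\emph{Step 2: a martingale.} Let $b_j$ be the total variation distance between the
conditional law of $(X_t)_{t\in J_j}$ given $\G_{j-2}$ and its unconditional law.
Since $\Ex b_j\le a_q$, it is likely that
\begin{equation}\label{E2}
 b_1+\dots+b_m\le1 .
\end{equation}
Let $I_j$ be the indicator of $\{A_{j-2}\succeq A_0/16,\ b_1+\dots+b_j\le1\}$. It is
$\G_{j-2}$-measurable, and $\sum_jI_jb_j\le1$. Write $\bar g_j$ for $g_j$ clipped to
$[-2,2]$, and define
\[
 Z_j(h):=\frac{I_j}n\sum_{t\in J_j}
 \Big((f_{j-2}\bar g_{j-2})(X_t)-\int f_{j-2}\bar g_{j-2}\dd P\Big),\qquad
 M_l(h):=\sum_{j=1}^lZ_j(h).
\]
These are linear in $h$, and $|Z_j|\le Kq/(n\sqrt\gamma)=K\kappa\sqrt\gamma$. If the
block were independent of $\G_{j-2}$, then $Z_j$ would have conditional mean zero and
conditional second moment at most $K(q/n)^2$. By the definition of $b_j$,
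\[
 |\Ex[Z_j\mid\G_{j-2}]|\le K\kappa\sqrt\gamma\,I_jb_j,\qquad
 \Ex[Z_j^2\mid\G_{j-2}]\le K(q/n)^2+K\kappa^2\gamma\,I_jb_j .
\]
The sums of these bounds over $j$ are at most $K\kappa\sqrt\gamma$ and
$K\kappa\gamma$, respectively. The variables $Z_j-\Ex[Z_j\mid\G_{j-2}]$ are
martingale differences along the even indices and along the odd indices. Using
\ref{F3}, we conclude that
\begin{equation}\label{eq:mart}
 \Ex M_m(h)^2\le K\kappa\gamma,\qquad
 \Pr\big[\max_l|M_l(h)|>\sqrt\gamma/2\big]\le4e^{-1/(K\kappa)}\le n^{-3}.
\end{equation}

For $x\in E$, the function $h_x:=\sqrt\gamma A_0^{-1}\varphi(x)$ satisfies
$\gn{h_x}\le1$ and $\ip{A_0h_x}g=\sqrt\gamma\,g(x)$ for all $g\in\HH$. By
\eqref{eq:mart}, Fubini's theorem and Markov's inequality, it is likely that
\begin{equation}\label{E3}
 P\big(\{x:\max_l|M_l(h_x)|>\sqrt\gamma/2\}\big)\le n^{-2}.
\end{equation}
Let $p_j:=P(\{x:|g_j(x)|>2\})$. It is also likely that for all $j\le m$,
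\begin{equation}\label{E4}
 p_{j-2}\le n^{-2}\quad\Longrightarrow\quad
 |g_{j-2}(X_t)|\le2\ \text{ for all }t\in J_j .
\end{equation}
Indeed, conditioning on $\G_{j-2}$ shows that this fails for a given $j$ with
probability at most $|J_j|n^{-2}+\Ex b_j$.

\emph{Step 3: interactions between nearby observations.} For $s\in J_j'$, put
\[
 w_{j,s}:=\frac{I_j}n\sum_{t\in J_j'}|\ip{\varphi_s}{A_{j-2}^{-1}\varphi_t}| .
\]
Let $s<t$ both lie in $J_j'$. The vector $v:=I_jA_{j-2}^{-1}\varphi_s$ is measurable
with respect to $\sigma(X_i,i\le s)$. It satisfies $\norm v\le1/\gamma$ and
$\ip v{Cv}\le16\ip v{A_{j-2}v}\le16/\gamma$. Inequality \eqref{eq:cov}, applied to
$v\otimes v$ and $\varphi_t\otimes\varphi_t$, gives
\[
 \Ex\ip v{\varphi_t}^2\le16/\gamma+15a_{t-s}/\gamma^2 .
\]
The case $s>t$ is symmetric, and the inner product with $s=t$ is at most $1/\gamma$.
By Minkowski's inequality, $(\Ex w_{j,s}^2)^{1/2}\le K(\kappa+\lambda)\sqrt\gamma$.
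Let $c_1>0$ be a small absolute constant, to be fixed in Step~4. By Markov's
inequality, it is likely that
\begin{equation}\label{E5}
 \Big(\frac1n\sum_{j=1}^m\sum_{s\in J_j'}w_{j,s}^2\Big)^{1/2}\le c_1\sqrt\gamma .
\end{equation}

\emph{Step 4: induction along the path.} This step is deterministic. Assume
\eqref{E1}, \eqref{E2}, \eqref{E3}, \eqref{E4} and \eqref{E5}, so that all $I_j=1$.
We show that for every $l\le m$,
\begin{equation}\label{eq:claim}
 p_l\le n^{-2}\qquad\text{and}\qquad
 \sup_{\gn h\le1}\big|\ip{A_0h}{g_l-u}+M_l(h)\big|\le\sqrt\gamma/2 .
\end{equation}
For $l\le0$ this is clear, because $g_l=u$, $M_l=0$ and $\sup|u|\le1$. Suppose that
it holds for all indices below $l$, and let $1\le j\le l$.

By \eqref{E4}, $|g_{j-2}(X_t)|\le2$ for $t\in J_j$. Put $d_j:=\norm{g_j-g_{j-1}}$, so
that $d_0=0$. The identity $g_j-g_{j-1}=-A_j^{-1}S_jg_{j-1}$ gives
\[
 d_j\le\kappa\Big(\max_{t\in J_j}|g_{j-1}(X_t)|+\norm{Cg_{j-1}}\Big)
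 \le\kappa\,(2+d_{j-1}+16\sqrt2).
\]
Hence $d_j\le1$ for all $j\le l$, and $|g_j(X_t)|\le4$ for $t\in J_j$.

The same identity gives $\ip{A_0h}{g_l-u}=-\sum_{j\le l}\ip{f_j}{S_jg_{j-1}}$. We
also have
\[
 g_{j-1}-g_{j-2}=-A_{j-2}^{-1}S_{j-1}g_{j-1},\qquad
 f_j-f_{j-2}=-A_{j-2}^{-1}(S_{j-1}+S_j)f_j .
\]
It follows that
\begin{equation}\label{eq:dec}
 \ip{A_0h}{g_l-u}=-\sum_{j\le l}\ip{f_{j-2}}{S_jg_{j-2}}+\sum_{j\le l}\rho_j,
\end{equation}
where
\[
 \rho_j:=\ip{S_jf_j}{A_{j-2}^{-1}S_{j-1}g_{j-1}}
 +\ip{(S_{j-1}+S_j)f_j}{A_{j-2}^{-1}S_jg_{j-2}} .
\]

Consider the first sum in \eqref{eq:dec}. The functions $g_{j-2}$ and $\bar g_{j-2}$
agree at the observations in $J_j$, and
\[
 \Big|\int f_{j-2}(g_{j-2}-\bar g_{j-2})\dd P\Big|
 \le K\gamma^{-1/2}p_{j-2}^{1/2}\le\frac K{n\sqrt\gamma}\le K\kappa\sqrt\gamma .
\]
So $\sum_{j\le l}\ip{f_{j-2}}{S_jg_{j-2}}$ is within $K\kappa\sqrt\gamma$ of $M_l(h)$.

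Next, each of the two inner products in $\rho_j$ is a sum, over some pairs
$s,t\in J_j'$, of terms
\[
 n^{-2}\,\ip{f_j(X_s)\varphi_s-Cf_j}{A_{j-2}^{-1}(g(X_t)\varphi_t-Cg)},
\]
where $g\in\{g_{j-1},g_{j-2}\}$ and $|g(X_t)|\le4$. We have
$\norm{A_{j-2}^{-1/2}\varphi_t}\le\gamma^{-1/2}$, and
$\norm{A_{j-2}^{-1/2}Cf}\le4\gn f$ for all $f$. Expanding the terms therefore gives
\begin{equation}\label{eq:rho}
 |\rho_j|\le\frac Kn\sum_{s\in J_j'}\big(1+|f_j(X_s)|\big)
 \big(w_{j,s}+\kappa\sqrt\gamma\big).
\end{equation}

To control the values $f_j(X_s)$, let
\[
 \mathcal E_j:=\ip{A_0h}{A_j^{-1}A_0h}=\max_f\big(2\ip{A_0h}f-\ip f{A_jf}\big).
\]
Then $\mathcal E_j\ge0$ and $\mathcal E_{-1}=\mathcal E_0\le1$. Inserting $f_j$ into
the maximum that defines $\mathcal E_{j-2}$ shows that
$\ip{f_j}{(S_{j-1}+S_j)f_j}\le\mathcal E_{j-2}-\mathcal E_j$. Summing over $j$, we
obtain
\[
 \frac1n\sum_{j=1}^m\sum_{s\in J_j'}f_j(X_s)^2
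 \le2+\frac{2q}n\sum_{j=1}^m\ip{f_j}{Cf_j}\le K .
\]
By \eqref{E5}, \eqref{eq:rho} and the Cauchy--Schwarz inequality,
$\sum_{j\le l}|\rho_j|\le K(c_1+\kappa)\sqrt\gamma$, where $K$ does not depend on
$c_1$. For small $c_1$ and $\kappa$, this proves the second part of \eqref{eq:claim}.

Now take $h=h_x$ with $x$ outside the set in \eqref{E3}. We get $|g_l(x)-u(x)|\le1$,
hence $|g_l(x)|\le2$. Thus $p_l\le n^{-2}$, and the induction is complete.

\emph{Step 5: the error of the sum rule.} Write $M_m(h)=\ip Y{A_0^{1/2}h}$ with a
random $Y\in\HH$. By \eqref{eq:claim}, it is likely that
$\norm{A_0^{1/2}(g_m-u)+Y}\le\sqrt\gamma/2$. By \eqref{eq:mart},
$\Ex\ip Yv^2\le K\kappa\gamma\norm v^2$ for every $v\in\HH$.

Let $V:=C(\eta)A_0^{-1/2}$. For $f\in\HH$,
\[
 \norm{V^*f}=\sup_{\gn h\le1}\Ex[f(X_\eta)h(X_0)]\le\ip f{Cf}^{1/2}.
\]
Hence $\hs V^2\le\operatorname{Tr}C\le1$ and $\Ex\norm{VY}^2\le K\kappa\gamma$. It is
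therefore likely that $\norm{VY}\le\sqrt\gamma$, and so that
$\norm{C(\eta)(g_m-u)}\le\frac32\sqrt\gamma$.

By \eqref{eq:rootn}, it is likely that $\norm{\Delta_0}$ and $\norm{\Delta_\eta}$ are
at most $\gamma^{3/4}$. Since $g_m=u-A_m^{-1}\Delta_0u$, we then have
$\norm{\Delta_\eta g_m}\le\gamma^{3/4}(1+\gamma^{-1/4})\le2\sqrt\gamma$. Finally,
$\mu_z=(A_0-\gamma)u$ gives
\[
 \Uh\mu_z-U_\eta\mu_z=\Delta_\eta g_m+C(\eta)(g_m-u)-\gamma\Uh u .
\]
By \eqref{eq:norm}, the last term has norm at most $\sqrt\gamma$. On the intersection
of the likely events, the error is thus at most $5\sqrt\gamma$. \qed

\end{document}
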